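\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\pf}{\noindent\textbf{Proof.} }

\begin{document}

\title{When Does a Gain Learned by Q-learning Stabilize the Continuous-time System?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when a linear quadratic gain that is learned with actions held for a time $h$ can be used as a continuous-time feedback. For fixed weights this is known to be possible if $h$ is small. We ask whether $h$ can be chosen before the weights, and give a complete answer for controllable single-input systems. Such a hold time always exists for orders one and two, and never for orders four and higher. For order three it exists if and only if the open-loop characteristic polynomial satisfies $\re\chi_A(i\omega)\le\frac{2-\sqrt3}{\sqrt5}|\chi_A(i\omega)|$ at all frequencies, which excludes every open-loop stable system. For any number of inputs, it is proved that stability holds once the sampling rate exceeds a multiple of the geometric mean of the open-loop and closed-loop rates. For every single-input system without a weight-independent hold time, the largest safe hold time is of exact order $\Lambda^{-1/4}$, where $\Lambda$ bounds the ratio of state weight to control weight. For generic systems of order at least four and every small $h$, some learned gain is destabilized by running it only $20\%$ faster.
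\end{abstract}

\begin{IEEEkeywords}
Q-learning; admissible control; sampled-data control; linear quadratic regulator; cheap control.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{Q}{-learning} (QL) \cite{watkins} finds an optimal policy from recorded transitions, without a model. For the discrete-time linear quadratic regulator (LQR), it gives a data-based form \cite{bradtke} of Hewer's iteration \cite{hewer}. Luo, Liu and Huang \cite{luo} proposed a policy iteration version (PIQL) and a value iteration version (VIQL) for continuous-time systems. Both learn offline from transitions of a fixed duration $h$, and the resulting policy is then used as a continuous-time feedback. In their LQR algorithms the Q-function is a quadratic form in the state and one action vector, which corresponds to holding the action during a transition. The limit is then the optimal gain $K_h$ of the sampled-data problem. Thus the gain is learned in a loop with a hold and used in a loop without one. Since removing the hold only removes a lag, one may expect this to be harmless whenever $h$ is short compared with the time scales of the system.

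In the control community, the sampled-data regulator and its dependence on $h$ have been studied since \cite{levis,melzer}. Bourdin and Tr\'elat \cite{bourdin} proved that its Riccati solution converges to the continuous-time one as $h\to0$. It follows that, for fixed weights, $K_h$ stabilizes the continuous-time system for small $h$. The threshold obtained in this way depends on the weights. It is also classical that cheap control drives closed-loop poles to the zeros of the penalized output \cite{kwakernaak}, and that sampling creates and displaces zeros \cite{astrom,hagiwara}.

In the learning community, the degeneration of Q-functions for small $h$ motivated the methods of \cite{baird,tallec,jia}. More recently, Zhu \textit{et al.} \cite{phibe} derived sharp discretization errors for the scalar LQR and showed that the error of the discrete-time Bellman equation is sensitive to the weights. Yao and Zhu \cite{yaozhu} proved discounted stability for a different policy iteration, with thresholds that depend on the weights. Deployment at a rate other than the training rate is examined experimentally in \cite{yaozhu,yao}. We know of no work that decides whether the stability threshold for $K_h$ can be made independent of the weights, or finds how it depends on them. The question is natural for off-policy learning, where data are collected once and the weights are tuned afterwards.

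In this paper, we answer both questions for single-input systems, and obtain a sufficient condition and an obstruction for any number of inputs. Section~\ref{s2} states the problem. Section~\ref{s3} proves a geometric mean rule for the hold time (Theorem~\ref{t1}). Section~\ref{s4} constructs destabilizing weights (Theorem~\ref{t2}), classifies the single-input systems that have a weight-independent hold time (Theorem~\ref{t3}), and shows that the rule has the optimal order for all the others (Corollary~\ref{c1}). Section~\ref{s5} treats several inputs (Theorem~\ref{t4}). Two examples follow in Section~\ref{s6}, and Section~\ref{s7} concludes.

\textit{Notation}: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The superscripts $T$ and $*$ denote transpose and conjugate transpose, and $i=\sqrt{-1}$. For $M\ge0$, $\|v\|_M^2\triangleq v^*Mv$. A matrix or real polynomial is Hurwitz if its eigenvalues or roots have negative real parts. We write $\chi_A(\lambda)\triangleq\det(\lambda I-A)$. The index of a sequence of problems is suppressed. Three constants recur:
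\[
k_*\triangleq3-\sqrt3,\qquad
E_*\triangleq\frac12-\frac{k_*}{12}=\frac{3+\sqrt3}{12},\qquad
\gamma_*\triangleq\frac{k_*}{\sqrt{720}\,E_*}=\frac{2-\sqrt3}{\sqrt5}\approx0.1198 .
\]

\section{Problem Description}\label{s2}

Consider the system and cost
\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad \int_0^\infty\big(\|x\|_S^2+\|u\|_W^2\big)\,dt,
\end{equation}
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, the pair $(A,B)$ is controllable, and the weights satisfy $S,W>0$. The hold time $h$ is always so small that the eigenvalues of $hA$ have modulus less than one. Put
\[
F\triangleq e^{hA},\qquad \Gamma\triangleq\int_0^he^{tA}B\,dt,\qquad
\ell(x,\mu)\triangleq\int_0^h\big(\|\xi(t)\|_S^2+\|\mu\|_W^2\big)\,dt,
\]
where $\dot\xi=A\xi+B\mu$ and $\xi(0)=x$.

We use the following standard facts. No two eigenvalues of $hA$ differ by a nonzero multiple of $2\pi i$, so $(F,\Gamma)$ is controllable \cite{khn}. Since $\ell$ is positive definite, discrete-time Riccati theory \cite{lancaster} gives unique matrices $P>0$, $G>0$ and $K_h$ such that the optimal Q-function satisfies
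\begin{equation}\label{bell}
Q_h(x,\mu)=\ell(x,\mu)+\|Fx+\Gamma\mu\|_P^2=\|x\|_P^2+\|\mu+K_hx\|_G^2 .
\end{equation}
The eigenvalues of $F-\Gamma K_h$ lie in the open unit disc, and $K_h$ is continuous in $(A,B,S,W)$. Identity \eqref{bell} also holds for complex vectors. Multiplying both weights by a positive constant multiplies $G$ by that constant and leaves $K_h$ unchanged.

\begin{definition}
The learned gain $K_h$ is \emph{admissible} if $A-BK_h$ is Hurwitz. The system $(A,B)$ is \emph{safe} if there is $h_0>0$ such that $K_h$ is admissible for all $h<h_0$ and all $S,W>0$. $\square$
\end{definition}

The problem is to decide which systems are safe, and how small $h$ must be for the others.

\begin{remark}\label{r1}
Suppose that actions are held, the data are exact, and the regression matrices have full column rank. Then the LQR form of PIQL in \cite{luo} is Hewer's iteration for $(F,\Gamma,\ell)$. It converges to $K_h$ from any gain that stabilizes the sampled system \cite{hewer}. VIQL is the Riccati recursion of the same problem. The admissibility proof in \cite[Theorems~1 and~2]{luo} minimizes over signals that vary within a transition, so it does not cover held actions. $\square$
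\end{remark}

\section{A Sufficient Hold Time}\label{s3}

In this section, the loops with and without the hold are compared, and a condition for admissibility is derived. Measuring time in units of $h$ replaces $(A,B)$ by $(hA,hB)$ and leaves the gain unchanged. We therefore take $h=1$ in the lemmas and write $K$ for the gain.

\subsection{Frequency-domain Identities}

The return differences of the two loops are
\[
C(s)\triangleq I+K(sI-A)^{-1}B,\qquad D(z)\triangleq I+K(zI-F)^{-1}\Gamma .
\]
Define
\[
\phi(s)\triangleq\frac{s}{1-e^{-s}},\qquad
\eta(s)\triangleq\frac{\phi(s)-1}{s}=\frac12+\frac s{12}-\frac{s^3}{720}+\cdots,\qquad
E(s)\triangleq\eta(s)I-K\int_0^1\eta'(sI-tA)\,dt\,B .
\]
The functions $\phi$ and $\eta$ are analytic for $|s|<2\pi$, so $E$ is analytic for $|s|<4$.

\begin{lemma}\label{l1}
For any gain $K$ and $|s|<4$,
\begin{equation}\label{loop}
\phi(s)D(e^s)=C(s)+sE(s).
\end{equation}
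If the circle $|\lambda|=\rho\le1$ encloses the eigenvalues of $A$, and $g$ is analytic on the closed disc that it bounds, then
\begin{equation}\label{cauchy}
Kg(A)B=\frac1{2\pi i}\oint g(\lambda)C(\lambda)\,d\lambda
=\frac1{2\pi i}\oint g(\lambda)\phi(\lambda)D(e^\lambda)\,d\lambda .
\end{equation}
\end{lemma}
\pf For scalar $\lambda$,
\[
\phi(s)\frac{e^\lambda-1}{\lambda(e^s-e^\lambda)}
=\frac s\lambda\left[\frac1{1-e^{\lambda-s}}-\frac1{1-e^{-s}}\right]
=\frac1{s-\lambda}+s\,\frac{\eta(s-\lambda)-\eta(s)}{\lambda}.
\]
Substitute $A$ for $\lambda$, multiply by $K$ and $B$, and add $\phi(s)I=I+s\eta(s)I$. This gives \eqref{loop}. The first equality in \eqref{cauchy} is Cauchy's formula, and the second holds because $E$ is analytic. $\square$

From now on $K$ is the learned gain. Let
\[
\theta_l\triangleq\theta+2\pi l,\qquad
\Pi(\theta)\triangleq\big[(i\theta I-A)^{-1}B\big]^*S\,(i\theta I-A)^{-1}B .
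\]
Part 1) of the next lemma is the classical return difference identity \cite{anderson}, written with the aliasing sum of sampled-data theory \cite{araki}.

\begin{lemma}\label{l2}
1) If $0<|\theta|\le\pi$ and $i\theta$ is not an eigenvalue of $A$, then
\begin{equation}\label{kal}
D(e^{i\theta})^*GD(e^{i\theta})=W+|1-e^{i\theta}|^2\sum_{l\in\mathbb Z}\frac{\Pi(\theta_l)}{\theta_l^2}.
\end{equation}
2) If $sx=Ax+Bu$, $\re s\ge0$ and $|s|<4$, then
\begin{equation}\label{ineq}
\|x\|_S^2+\|u\|_W^2\le\|u+Kx+sE(s)u\|_G^2 .
\end{equation}
\end{lemma}
\pf Suppose that $e^s$ is not an eigenvalue of $F$. Given $v$, put $y=(e^sI-F)^{-1}\Gamma v$, and let $\xi$ be the trajectory from $y$ under the constant input $v$. Then $\xi(1)=e^sy$. Identity \eqref{bell} and an integration by parts give
\begin{equation}\label{two}
\|D(e^s)v\|_G^2=\ell(y,v)+(|e^s|^2-1)\|y\|_P^2,\qquad
(sI-A)\int_0^1e^{-st}\xi(t)\,dt=\frac{1-e^{-s}}{s}Bv .
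\end{equation}
With $s=i\theta_l$, the second formula gives the coefficients of $\xi$ in the orthonormal basis $\{e^{i\theta_lt}\}$ of $L^2[0,1]$. Parseval's identity then yields \eqref{kal}.

For part 2), first let $s$ not be an eigenvalue of $A$, and take $v=\phi(s)u$. By \eqref{loop}, $D(e^s)v=u+Kx+sE(s)u$. Moreover $\int_0^1e^{-st}\xi\,dt=x$ and $\int_0^1e^{-st}v\,dt=u$. Since $|e^{-st}|\le1$, the Cauchy--Schwarz inequality gives $\|x\|_S^2+\|u\|_W^2\le\ell(y,v)$, and \eqref{ineq} follows from \eqref{two}. By controllability, $[sI-A,\,-B]$ has full row rank for every $s$, so its kernel varies continuously with $s$. Hence \eqref{ineq} extends to the eigenvalues of $A$. $\square$

For $d\ge1$, let $\varphi_d(\theta)\triangleq|1-e^{i\theta}|^2\sum_l\theta_l^{-2d-2}$. This function has a pole of order $2d$ at zero, so $1,\varphi_1,\varphi_2,\dots$ are linearly independent on $[1,2]$. Differentiating $\sum_l\theta_l^{-2}=|1-e^{i\theta}|^{-2}$ twice gives $\varphi_1=|1-e^{i\theta}|^{-2}-1/6$. Thus, for real $k$,
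\begin{equation}\label{scalar}
\left|1+\frac{k}{e^{i\theta}-1}\right|^2=\Big(1-k+\frac{k^2}6\Big)+k^2\varphi_1(\theta).
\end{equation}
The only root of $1-k+k^2/6$ in $[0,2]$ is $k_*$, and it is simple.

\begin{lemma}\label{l3}
Consider a sequence of problems with fixed $n,m$ in which the eigenvalues of $A$ tend to zero. Suppose that the right side of \eqref{kal} tends to $W_\infty+(I-W_\infty)\varphi_1(\theta)$ uniformly on $[1,2]$, where $W_\infty$ is real and $0\le W_\infty\le I$. Then there are symmetric matrices $G_\infty>0$ and $\kappa\ge0$ such that $G\to G_\infty$ and
\begin{equation}\label{lim}
D(z)\to I+\frac{\kappa}{z-1},\qquad E(s)\to\eta(s)I-\eta'(s)\kappa,\qquad
\det(sI-A+BK)\to s^n\det(I+\kappa/s).
\end{equation}
The limits are, respectively, locally uniform for $z\ne0,1$, uniform for $|s|\le1$, and coefficientwise. If $W_\infty=0$, then $\kappa=k_*I$.
\end{lemma}
\pf For each $w\in[0,1]$ there is $k\in[0,k_*]$ such that $(w,1-w)$ is a positive multiple of $(1-k+k^2/6,\,k^2)$. Diagonalize $W_\infty$ and use \eqref{scalar}. This gives $G_\infty>0$ and $0\le\kappa\le k_*I$ such that the limit of \eqref{kal} is $D_\infty^*G_\infty D_\infty$, where $D_\infty(z)=I+\kappa/(z-1)$.

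The matrix polynomials $N(\zeta)=\det(I-\zeta F)G^{1/2}D(1/\zeta)$ have degree at most $n$. They are bounded on an arc of the unit circle, so their coefficients are bounded. Let $N_1$ be any subsequential limit, and put $N_2(\zeta)=(1-\zeta)^nG_\infty^{1/2}D_\infty(1/\zeta)$. Then $N_1^*N_1=N_2^*N_2$ on the arc, hence on the circle. In particular $\det N_1\not\equiv0$. We have
\[
\det N(\zeta)=\det G^{1/2}\,\det(I-\zeta F)^{m-1}\det\big(I-\zeta(F-\Gamma K)\big).
\]
By Hurwitz's theorem, $\det N_1$ has no zero in the open unit disc. Neither has $\det N_2$.

The rational matrix $U=N_1N_2^{-1}$ is unitary on the circle, so $U$ and $U^{-1}$ are analytic on the closed disc. By the maximum principle both have norm at most one there. Thus $U^*=U^{-1}$ is analytic, and $U$ is constant. Since $G=N(0)^*N(0)$ and $D(1/\zeta)=N(0)^{-1}N(\zeta)/\det(I-\zeta F)$, we obtain $G\to G_\infty$ and $D\to D_\infty$.

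Now \eqref{cauchy} gives $Kg(A)B\to g(0)\kappa$, uniformly for bounded families of $g$. This yields the limit of $E$, and also $C(s)\to I+\kappa/s$ for $s\ne0$. The last limit follows from $\det(sI-A+BK)=\chi_A(s)\det C(s)$. $\square$

\subsection{The Geometric Mean Rule}

Define the two rates
\[
a\triangleq\|A\|,\qquad \beta\triangleq\|S\|^{1/2}\|BW^{-1/2}\| .
\]
For a scalar system the optimal continuous-time pole is $-\sqrt{a^2+\beta^2}$, so $a+\beta$ plays the role of a closed-loop rate.

\begin{theorem}\label{t1}
For each $n$ there is $\varepsilon_n\in(0,1)$, depending only on $n$, such that $K_h$ is admissible whenever
\begin{equation}\label{rule}
h\sqrt{a(a+\beta)}\le\varepsilon_n .
\end{equation}
\end{theorem}
\pf Otherwise there is a sequence of problems with inadmissible gains in which, after rescaling to $h=1$, we have $a\to0$ and $a\beta\to0$. Scale the cost so that $\|S\|=1$. In input coordinates with $W=I$, the optimal input has no component in $\ker B$. Deleting these inputs, we may assume that $m\le n$ is fixed. Finally, choose input coordinates with $W+B^TSB=I$. None of these steps changes $a$ or $\beta$. We have
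\[
\|Bu\|\le\beta\|u\|_W,\qquad \|AB\|\le a\beta\to0,
\]
and $W\to W_\infty$ along a subsequence.

Since $i\theta(i\theta I-A)^{-1}B=B+(i\theta I-A)^{-1}AB$ and $\|S^{1/2}B\|\le1$, it follows that $\theta^2\Pi(\theta)\to I-W_\infty$ uniformly for $|\theta|\ge1$. So Lemma~\ref{l3} applies. Let $(A-BK)x=sx$ with $x\ne0$ and $\re s\ge0$, and put $u=-Kx$. The roots of the limit polynomial in \eqref{lim} are real and nonpositive. Therefore $s\to0$. The matrices $G$ and $E(s)$ are bounded, and $\|u\|\le\|u\|_W+\|Bu\|_S$. Hence \eqref{ineq} gives a constant $L$ such that
\begin{equation}\label{e1}
\|x\|_S+\|u\|_W\le L|s|\big(\|u\|_W+\|Bu\|_S\big).
\end{equation}
We claim that
\begin{equation}\label{e2}
|s|\,\|Bu\|_S\le|s|^2\|x\|_S+2a\beta\|u\|_W .
\end{equation}
If $|s|\le2a$, this follows from $\|Bu\|_S\le\beta\|u\|_W$. If $|s|>2a$, then $Bu=(sI-A)x$ gives
\[
\|Bu\|_S\le|s|\,\|x\|_S+a\|x\|,\qquad |s|\,\|x\|\le2\|Bu\|\le2\beta\|u\|_W,
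\]
and \eqref{e2} follows again. By \eqref{e1} and \eqref{e2}, $\|x\|_S+\|u\|_W\le o(1)(\|x\|_S+\|u\|_W)$. This is impossible, because $S>0$ and $x\ne0$. $\square$

Theorem~\ref{t1} allows $h\beta$ to be arbitrarily large, in which case $K_h$ need not be close to the continuous-time optimal gain. For $\dot x=u$, the latter equals $\beta$ and tolerates a hold only if $h\beta<2$. In contrast, $K_h<2/h$ is admissible for every $h$.

\section{Single-input Systems}\label{s4}

In this section $m=1$, and $(A,B)$ is fixed. The pair $(hA,hB)$ is similar to the companion pair $(\hat A,\hat B)$ with characteristic polynomial
\[
\chi(s)\triangleq h^n\chi_A(s/h).
\]
As $h\to0$, this pair tends to a chain of $n$ integrators. The symbols $K,F,G,C,D,E,\Pi$ now refer to this scaled problem, whose hold time is one. In particular,
\[
\Pi(\theta)=\big\|(i\theta h^{-1}I-A)^{-1}B\big\|_S^2=\frac{\sigma(\theta)}{|\chi(i\theta)|^2},\qquad
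\sigma(\theta)=\sum_{d=1}^n\sigma_d\theta^{2n-2d}\ge0 .
\]
When $\chi=s^n$, the right side of \eqref{kal} equals $W+\sum_d\sigma_d\varphi_d$.

The monic polynomials $p(s)\triangleq\chi(s)C(s)$ and $q(z)\triangleq\det(zI-F)D(z)$ are the characteristic polynomials of $h(A-BK_h)$ and of the sampled loop. By \eqref{loop},
\begin{equation}\label{f}
f(s)\triangleq\chi(s)\phi(s)D(e^s)=p(s)+sE(s)\chi(s).
\end{equation}
For $|s|<4$, the quotient $f(s)/q(e^s)$ is analytic and has no zeros. Thus all zeros of $f$ in this disc have negative real parts. Separating the term $l=0$ in \eqref{kal} gives
\begin{equation}\label{ff}
G|f(i\theta)|^2=\sigma(\theta)+|\chi(i\theta)|^2\big[W|\phi(i\theta)|^2+\theta^2\Sigma(\theta)\big],\qquad
\Sigma(\theta)\triangleq\sum_{l\ne0}\frac{\Pi(\theta_l)}{\theta_l^2}.
\end{equation}
The function $\Sigma$ is even and extends analytically to $|\theta|<4$. We shall use $\sum_{l\ne0}(2\pi l)^{-4}=1/720$.

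\subsection{Destabilizing Weights}

The construction penalizes an output that has a pair of zeros on the imaginary axis. Let $n\ge3$. Choose $\omega>0$ with $\chi_A(i\omega)\ne0$, and a monic Hurwitz polynomial $b_1$ of degree $n-3$. Put
\[
b(\lambda)\triangleq(\lambda^2+\omega^2)b_1(\lambda),\qquad \psi\triangleq\chi_A(i\omega)/b_1(i\omega).
\]
By controllability, there is a row vector $c$ with $c(\lambda I-A)^{-1}B=b(\lambda)/\chi_A(\lambda)$.

\begin{theorem}\label{t2}
Fix $w>0$ and $r\in[0,1]$, and let
\begin{equation}\label{weights}
S=c^Tc+h^5I,\qquad W=wh^4 .
\end{equation}
As $h\to0$, there is a number
\begin{equation}\label{eig}
\lambda_r=i\omega+\frac{h^2}{24}\left[(1-r)(2+\sqrt3-r)\,\psi-|\psi|\sqrt{\frac15+\frac{144w}{\omega^2}}\,\right]+o(h^2)
\end{equation}
with the following property. If $r=0$, then $\lambda_0$ is an eigenvalue of $A-BK_h$. If $r>0$, then $e^{rh\lambda_r}$ is an eigenvalue of the sampled loop with gain $K_h$ and hold time $rh$.
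\end{theorem}
\pf 1) We first treat $r=1$. Divide both weights by $h^2$. Then $W=wh^2$ and
\[
\sigma(h\Omega)=h^{2n-2}\big(|b(i\Omega)|^2+h^5b_2(\Omega)\big),
\]
where $b_2$ is a fixed polynomial of degree $2n-2$. Thus $W\to0$ and $\sigma\to\theta^{2n-2}$, and Lemma~\ref{l3} applies with $\kappa=k_*$. By \eqref{f}, $f$ converges near zero to a function of the form $s^{n-1}(k_*+O(s))$. Hence, on a fixed small disc,
\[
f(s)=f_0(s)\prod_{j=1}^{n-1}(s-s_j),
\]
where $s_j\to0$, $\re s_j<0$, and $f_0$ converges uniformly to a function without zeros whose value at zero is $k_*$.

Let $f_h(\lambda)=h^{1-n}f(h\lambda)$. Analytic continuation of \eqref{ff} gives, locally uniformly in $\lambda$,
\begin{equation}\label{fact}
Gf_h(\lambda)f_h(-\lambda)=b(\lambda)b(-\lambda)
+h^4\left[\chi_A(\lambda)\chi_A(-\lambda)\Big(w-\frac{\lambda^2}{720}\Big)+o(1)\right].
\end{equation}
By Hurwitz's theorem, the left side has $2n-2$ zeros that tend to those of $b(\lambda)b(-\lambda)$. They must be the numbers $\pm s_j/h$. The $s_j$ lie in the left half-plane and are closed under conjugation, so the $s_j/h$ tend to the roots of $b$. Therefore $f_h\to k_*b$ locally uniformly.

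Let $\lambda_1$ be the zero of $f_h$ that tends to $i\omega$. Near $i\omega$,
\[
b(\lambda)b(-\lambda)=-|b'(i\omega)|^2(\lambda-i\omega)^2(1+o(1)),\qquad b'(i\omega)=2i\omega b_1(i\omega).
\]
Put $\lambda=\lambda_1$ in \eqref{fact}, and use $\re\lambda_1<0$ to select the square root. Then
\[
\lambda_1=i\omega-h^2\frac{|\psi|}{2\omega}\sqrt{w+\frac{\omega^2}{720}}+o(h^2),
\]
which is \eqref{eig} for $r=1$.

2) For general $r$, let
\[
E_r(s)=r\eta(rs)-r^2K\int_0^1\eta'(rsI-rt\hat A)\,dt\,\hat B .
\]
If $r>0$, apply Lemma~\ref{l1} to $(r\hat A,r\hat B)$ at the point $rs$. As in \eqref{f}, a small zero $s$ of $p+sE_r\chi$ gives an eigenvalue $e^{rs}$ of the loop with hold time $rh$. If $r=0$, this function is $p$ itself. With $s=h\lambda$, we therefore seek a zero of
\[
f_h(\lambda)-h^2\lambda\,(E-E_r)(h\lambda)\,\chi_A(\lambda).
\]
By \eqref{cauchy} and \eqref{lim}, $(E-E_r)(h\lambda)$ tends locally uniformly to
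\[
\Delta=\frac{1-r}2-\frac{k_*(1-r^2)}{12}=\frac{k_*}{12}(1-r)(2+\sqrt3-r).
\]
Since $f_h'(\lambda_1)\to k_*b'(i\omega)\ne0$, there is a zero
\[
\lambda_r=\lambda_1+h^2\frac{i\omega\Delta\chi_A(i\omega)}{k_*b'(i\omega)}+o(h^2)
=\lambda_1+h^2\frac{\Delta\psi}{2k_*}+o(h^2).
\]
This is \eqref{eig}. $\square$

Theorem~\ref{t2} exhibits two effects of the same order. Aliasing gives the sampled loop a damping of order $h^2$, even when $w$ is negligible. Changing the hold moves the pole by an amount of order $h^2$ in the direction of $\psi$. Part of this motion is the displacement of sampled zeros studied in \cite{hagiwara}. For $r=0$ and small $w$, the pole crosses the axis if $\re\psi>\gamma_*|\psi|$.

\subsection{Classification of Safe Systems}

The next theorem shows that this is the only obstruction to safety.

\begin{theorem}\label{t3}
A controllable single-input system is safe if and only if $n\le2$, or $n=3$ and
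\begin{equation}\label{H}
\re\chi_A(i\omega)\le\frac{2-\sqrt3}{\sqrt5}\,|\chi_A(i\omega)|\qquad\text{for all }\omega\in\mathbb R .
\end{equation}
In every other case there are $c$ and $w$ such that, with the weights \eqref{weights}, $A-BK_h$ has an eigenvalue with positive real part for every sufficiently small $h$.
\end{theorem}
\pf 1) \emph{Necessity.} By Theorem~\ref{t2}, it suffices to arrange $\re\psi>\gamma_*|\psi|$. If $n=3$ and \eqref{H} fails, then by symmetry and continuity it fails at some $\omega>0$, and $\psi=\chi_A(i\omega)$. If $n\ge4$, take $b_1(\lambda)=(\lambda+\omega\cot\vartheta_0)^{n-3}$ with $0<\vartheta_0<\pi/2$. As $\omega\to\infty$,
\[
\arg\psi\to n\pi/2-(n-3)\vartheta_0 .
\]
This limit ranges over $(3\pi/2,n\pi/2)$. Thus $\psi/|\psi|$ can be made arbitrarily close to $1$.

2) \emph{Sufficiency: reduction to low frequency.} Let $n\le2$, or let $n=3$ and \eqref{H} hold. Suppose that inadmissible gains occur along a sequence $h\to0$. For small $h$, Theorem~\ref{t1} shows that the gain becomes admissible when $W$ is increased enough. By continuity we may assume that $p(i\nu_0)=0$ for some $\nu_0\ge0$. Since $p(0)=f(0)\ne0$, we have $\nu_0>0$. This excludes $n=1$.

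Scale the cost so that $G=1$. The polynomials $q$ are monic with roots in the unit disc, so they are bounded. All terms on the right of \eqref{kal} are nonnegative, so $W$ and $\sigma$ are bounded too. Pass to a subsequence on which $q$, $W$ and $\sigma$ converge. Write the limit of $D$ as
\[
D_\infty(z)=\sum_{d=0}^n\alpha_d\left(\frac{z+1}{2(z-1)}\right)^d,\qquad \sum_{d=0}^n2^{-d}\alpha_d=1,
\]
and put $\alpha_3=0$ if $n=2$. The map $z\mapsto(z+1)/(2(z-1))$ takes the unit disc to the left half-plane. Hence $\sum_d\alpha_dt^d$ is a limit of Hurwitz polynomials, and
\[
\alpha_d\ge0,\qquad \alpha_1\alpha_2\ge\alpha_0\alpha_3 .
\]
By \eqref{cauchy}, $C-1$ tends to the principal part of $\phi(s)D_\infty(e^s)$ at zero. Using $\frac12\coth\frac s2=\frac1s+\frac s{12}+O(s^3)$, we find
\[
\frac{p(s)}{s^n}\to1+\frac{\alpha_1+\alpha_2/2+\alpha_3/3}{s}+\frac{\alpha_2+\alpha_3/2}{s^2}+\frac{\alpha_3}{s^3}.
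\]
If $n=2$, then $p=s^2+\nu_0^2$, so $\alpha_1=\alpha_2=0$. If $n=3$, then
\begin{equation}\label{cubic}
p(s)=(s^2+\nu_0^2)(s+k)
\end{equation}
for some real $k$. The product of its two middle coefficients equals its constant term. In the limit,
\begin{align*}
0&=\Big(\alpha_1+\frac{\alpha_2}2+\frac{\alpha_3}3\Big)\Big(\alpha_2+\frac{\alpha_3}2\Big)-\alpha_3\sum_d2^{-d}\alpha_d\\
&=(\alpha_1\alpha_2-\alpha_0\alpha_3)+\frac{\alpha_2^2}2+\frac{\alpha_2\alpha_3}3+\frac{\alpha_3^2}{24},
\end{align*}
so $\alpha_2=\alpha_3=0$. In both cases $\nu_0\to0$ and $D_\infty=1+\alpha_1/(z-1)$, with $0\le\alpha_1\le2$. From \eqref{cauchy}, \eqref{kal} and \eqref{scalar},
\[
E\to\eta-\alpha_1\eta',\qquad W\to1-\alpha_1+\alpha_1^2/6,\qquad \sigma\to\alpha_1^2\theta^{2n-2}.
\]
By \eqref{f}, $f(i\nu_0)=i\nu_0E(i\nu_0)\chi(i\nu_0)$, and this number is not zero. Substituting it in \eqref{ff} and using $|\phi(i\nu_0)|\ge1$ gives
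\begin{equation}\label{Wsmall}
W\le\nu_0^2|E(i\nu_0)|^2\to0 .
\end{equation}
Hence $\alpha_1=k_*$. This excludes $n=2$.

3) \emph{The phase inequality.} Now $n=3$ and $k\to k_*$. On a fixed small disc,
\[
f(s)=(s^2+\delta s+\nu^2)f_0(s),
\]
where $\delta,\nu>0$ tend to zero, $f_0$ is real on the real axis and converges uniformly, and $f_0(0)\to k_*$. Evaluate \eqref{f} at $s=i\nu$, divide by $k+i\nu$, and take imaginary parts. The term \eqref{cubic} drops out. Together with \eqref{ff}, this gives
\begin{equation}\label{pair}
\delta\re\frac{f_0(i\nu)}{k+i\nu}=\re\frac{E(i\nu)\chi(i\nu)}{k+i\nu},\qquad
\delta|f_0(i\nu)|\ge|\chi(i\nu)|\sqrt{\Sigma(\nu)} .
\end{equation}
The left side of the equality is positive, so $\chi(i\nu)\ne0$. Put $\Omega=\nu/h$ and $\vartheta=\arg\chi(i\nu)=\arg\chi_A(i\Omega)$. We have
\[
\arg\frac{f_0(i\nu)}{k+i\nu}=O(\nu),\qquad
\frac1\nu\arg\frac{E(i\nu)}{k+i\nu}\to\frac1{12E_*}-\frac1{k_*}=-\frac1{\sqrt3}.
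\]
Also $|E(i\nu)|=E(0)+O(\nu^2)$ and $\Sigma(\nu)=\Sigma(0)+O(\nu^2)$. Thus \eqref{pair} yields
\begin{equation}\label{phase}
\cos\Big(\vartheta-\frac{\nu}{\sqrt3}+o(\nu)\Big)\ge\frac{\sqrt{\Sigma(0)}}{E(0)}-O(\nu^2).
\end{equation}
The right side tends to $k_*/(\sqrt{720}E_*)=\gamma_*$, whereas \eqref{H} gives $\cos\vartheta\le\gamma_*$. Hence $\cos\vartheta\to\gamma_*$. It remains to exclude this boundary case.

4) \emph{The boundary case.} Write $\chi_A(\lambda)=\lambda^3+a_2\lambda^2+a_1\lambda+a_0$, so that
\[
\chi_A(i\omega)=R(\omega)-iJ(\omega),\qquad R(\omega)=a_0-a_2\omega^2,\qquad J(\omega)=\omega(\omega^2-a_1).
\]
As $\omega\to0$ or $\omega\to\infty$, $\cos\arg\chi_A(i\omega)$ tends to $0$ or $\pm1$. We may therefore assume $\Omega\to\omega_1\in(0,\infty)$. Condition \eqref{H} at zero gives $a_0\le0$. Since $R(\Omega)>0$, we get $a_2<0$ and $R>0$ on $[\Omega,\infty)$. By \eqref{H}, $J$ cannot vanish on this interval. Thus on it
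\[
J>0,\qquad R\le\tau J,\qquad\text{where }\tau\triangleq\gamma_*/\sqrt{1-\gamma_*^2}<1/8 .
\]
In the limit, $R\le\tau J$ on $[\omega_1,\infty)$ with equality at $\omega_1$. Dividing by $\omega$ and differentiating at $\omega_1$ gives $|a_0|/\omega_1^2+|a_2|\le2\tau\omega_1$. We conclude that
\begin{equation}\label{geom}
|a_2|\le2\tau\omega_1,\qquad \sin\vartheta\to-\sqrt{1-\gamma_*^2}.
\end{equation}

Next we expand the right side of \eqref{phase}. We have $\nu=O(h)$. From $p(0)=f(0)$ we get $\nu_0=O(h)$, and then $W=O(h^2)$ by \eqref{Wsmall}. Put $\epsilon=ha_2$. On $|s|=1/2$, $C(s)=(s+k)/(s+\epsilon)+O(h^2)$. So \eqref{cauchy} gives $Kg(\hat A)\hat B=(k-\epsilon)g(-\epsilon)+O(h^2)$. In particular, for $z=e^{i\theta}$ with $\theta\in[1,2]$,
\[
E(0)=\frac12-\frac{k-\epsilon}{12}+O(h^2),\qquad
D(z)=\frac{z-1+k'}{z-e^{-\epsilon}}+O(h^2),\qquad k'\triangleq k\,\frac{1-e^{-\epsilon}}{\epsilon}.
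\]
Moreover $|z-e^{-\epsilon}|^2=e^{-\epsilon}|z-1|^2+O(h^2)$, and $|\chi(i\theta)|^2=\theta^6(1+O(h^2))$ uniformly for $|\theta|\ge1$. By \eqref{scalar}, identity \eqref{kal} on $[1,2]$ becomes
\[
e^\epsilon\Big[1-k'+\frac{k'^2}6+k'^2\varphi_1\Big]=W+\sigma_1\varphi_1+\sigma_2\varphi_2+\sigma_3\varphi_3+O(h^2).
\]
Compare coefficients. Up to errors $O(h^2)$, we obtain $k'=k_*$, $\sigma_1=e^\epsilon k_*^2$ and $\sigma_2=\sigma_3=0$. To the same accuracy,
\[
k=k_*\Big(1+\frac\epsilon2\Big),\qquad \Sigma(0)=\frac{e^\epsilon k_*^2}{720},\qquad
E(0)=E_*+\frac{2-k_*}{24}\epsilon,\qquad
\frac{\sqrt{\Sigma(0)}}{E(0)}=\gamma_*\Big[1+\Big(1-\frac1{\sqrt3}\Big)\epsilon\Big].
\]
By $\cos\vartheta\le\gamma_*$ and \eqref{geom}, the left side of \eqref{phase} is at most $\gamma_*-h\omega_1\sqrt{1-\gamma_*^2}/\sqrt3+o(h)$. Comparing the terms of order $h$ gives
\[
\omega_1\le(\sqrt3-1)\tau|a_2|\le2(\sqrt3-1)\tau^2\omega_1<\omega_1 .
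\]
This contradiction proves sufficiency. $\square$

\begin{remark}
Condition \eqref{H} holds if $\operatorname{tr}A\le0\le\det A$, for example for three integrators. It fails at $\omega=0$ if $A$ is Hurwitz. For a Hurwitz single-input system with $n\ge3$, PIQL can be started from the zero gain, which stabilizes both loops. By Remark~\ref{r1}, with the weights of Theorem~\ref{t3} and small $h$, all but finitely many of its iterates are inadmissible. $\square$
\end{remark}

For $\Lambda\ge1$, let $h_*(\Lambda)$ be the largest $h_0\le1/(1+\|A\|)$ such that $K_h$ is admissible for all $h<h_0$ and all weights with $\|S\|\,\|W^{-1}\|\le\Lambda$. For a safe system, $h_*$ is bounded away from zero. Only one other behavior is possible.

\begin{corollary}\label{c1}
If a controllable single-input system is not safe, then there are $L_1,L_2>0$ such that, for all large $\Lambda$,
\[
L_1\Lambda^{-1/4}\le h_*(\Lambda)\le L_2\Lambda^{-1/4}.
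\]
\end{corollary}
\pf Since $\beta\le\|B\|\Lambda^{1/2}$, Theorem~\ref{t1} gives the lower bound. For the upper bound, take $c$ and $w$ from Theorem~\ref{t3}, and let $h^4=(\|c\|^2+1)/(w\Lambda)$. For large $\Lambda$, the weights \eqref{weights} satisfy $\|S\|\,\|W^{-1}\|\le\Lambda$ and give an inadmissible gain. $\square$

Corollary~\ref{c1} shows that the dependence on $\beta$ in \eqref{rule} cannot be improved for any of these systems.

\section{Multi-input Systems}\label{s5}

In this section $m$ is arbitrary. The instability in Theorem~\ref{t2} is slow, with rate of order $h^2$. From order four on it can be made fast, and additional inputs do not prevent it.

\begin{theorem}\label{t4}
Suppose that the minimal polynomial of $A$ has degree $d\ge4$. There is $\rho>0$ such that, for every sufficiently small $h$, some weights $S,W>0$ have both of the following properties:\\
1) $A-BK_h$ has an eigenvalue with real part greater than $\rho/h$;\\
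2) the sampled loop with gain $K_h$ and hold time $5h/6$ has an eigenvalue of modulus greater than one.
\end{theorem}
\pf First consider a chain of $d$ integrators. For both $r=0$ and $r=5/6$,
\[
(1-r)(2+\sqrt3-r)>0.48>1/\sqrt5 .
\]
Choose $\psi/|\psi|$ close to $1$, as in the proof of Theorem~\ref{t3}, and then choose $w$ and the hold time small. Theorem~\ref{t2} gives weights for which both loops have a strictly unstable eigenvalue. The scaled companion form of the chain is the chain itself, so such weights exist with hold time one. Fix them.

Next let $m=1$, so that $n=d$. Use these fixed weights for $(\hat A,\hat B)$, which tends to the chain as $h\to0$. By continuity, both unstable eigenvalues persist with a fixed margin. Returning to the original time unit gives 1) and 2).

Finally let $m>1$. For each of the finitely many proper monic divisors $\pi$ of the minimal polynomial, controllability gives $\pi(A)B\ne0$. Choose $v$ such that $\pi(A)Bv\ne0$ for all of them. Then $Bv$ generates an $A$-invariant subspace of dimension $d$. Take coordinates $x=(x_1,x_2)$ and $u=(u_1,u_2)$ adapted to this subspace and to $v$, so that
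\[
A=\begin{bmatrix}A_1&A_{12}\\0&A_2\end{bmatrix},\qquad
B=\begin{bmatrix}B_1&B_{12}\\0&B_2\end{bmatrix}.
\]
Both diagonal pairs are controllable, and the first has one input and order $d$. The block $x_2$ may be absent.

Fix a small $h$. Multiplying the coordinates $x_1$ and $u_1$ by $t>0$ multiplies $A_{12}$ and $B_{12}$ by $t$. In the new coordinates use block diagonal weights, with the destabilizing weights of $(A_1,B_1)$ in the first block and identity matrices in the second. At $t=0$ the problem decouples, and 1) and 2) hold. By continuity of $K_h$, they hold for small $t>0$. $\square$

The hypothesis of Theorem~\ref{t4} holds whenever $A$ has at least four distinct eigenvalues. For such systems, shortening the hold time increases the growth rate that the theorem guarantees.

\section{Numerical Studies}\label{s6}

The following numbers are rounded evaluations of formulas. They are illustrations, and no proof depends on them.

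\subsection{Example 1: F-16 Aircraft Model}

The first example of \cite{luo} has
\[
A=\begin{bmatrix}-1.01887&0.90506&-0.00215\\0.82225&-1.07741&-0.17555\\0&0&-1\end{bmatrix},\qquad
B=\begin{bmatrix}0\\0\\1\end{bmatrix}.
\]
With unit weights, the continuous-time optimal feedback is $u=-K_cx$, where $-K_c=[0.1352~~0.1501~~{-0.4329}]$. The gain reported there for PIQL is $[0.1343~~0.1488~~{-0.4256}]$. The hold time is not reported, but the learned coefficient $0.0254$ of $\mu^2$ suggests $h=0.025$. For this value, the first-order expansion $K_h\approx K_c+\frac h2K_c(A-BK_c)$ (cf.\ \cite{melzer}) gives $-K_h\approx[0.1343~~0.1488~~{-0.4255}]$. This agrees with Remark~\ref{r1}.

Here $\chi_A(\lambda)\approx\lambda^3+3.0963\lambda^2+2.4498\lambda+0.3536$ is Hurwitz, so the system is not safe. For $\omega=0.1$ we have $\psi\approx0.3226+0.2440i$. With $w=10^{-4}$, formula \eqref{eig} gives an eigenvalue whose real part is about $0.029h^2$ for small $h$.

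\subsection{Example 2: Five Integrators}

The penalized output need not have any zeros. Consider $y^{(5)}=u$ with $h=1$, and let the weights tend to those of the cost $\int y^2dt$. By \eqref{kal}, the roots of $q$ tend to the stable roots of the Euler--Frobenius polynomial $z^{10}+2036z^9+152637z^8+\cdots+1$. These are
\[
-0.6613,\quad-0.2722,\quad-0.0898,\quad-0.0167,\quad-0.0005 .
\]
The sampled loop is therefore well damped. Taking the principal part in \eqref{loop} gives
\[
p(s)\approx s^5+2.478s^4+4.594s^3+6.136s^2+5.362s+2.343,
\]
which has roots near $0.02\pm1.42i$. The same gain is thus unstable in continuous time.

\section{Conclusions}\label{s7}

This paper has studied whether a gain learned with held actions stabilizes the continuous-time system. A single-input system has a hold time that works for all weights exactly when its order is at most two, or its order is three and \eqref{H} holds. For every other single-input system, the safe hold time decreases as the inverse fourth root of the weight ratio, which matches the geometric mean rule. That rule holds for any number of inputs, and generic systems of order at least four are not safe. The results concern linear systems and exact data. The constant $\varepsilon_n$ comes from a compactness argument and is not explicit, and multi-input systems whose minimal polynomial has degree at most three are not classified here.

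\end{document}
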